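# Error-free nonconvex separation and the point of continuity property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the error term can be removed from the nonconvex separation theorem. We prove that a Banach space has the point of continuity property if and only if a smooth minimization principle, with perturbations having compact derivatives, holds on sums of bounded closed sets. In such a space, countably many bounded closed sets have a dense set of common Fréchet normals, and closed sets kept apart by a finite rank operator are separated without error. In the opposite direction, a Banach space $Y$ has the Radon–Nikodým property if and only if any two bounded closed subsets of $L_p(Y)$, $1<p<\infty$, have a dense set of common Fréchet normals. In $L_1[0,1]$ and $C[0,1]$ there are two bounded closed sets with no nonzero common Fréchet, viscosity or limiting normal. Every space failing the complete continuity property contains a nonempty bounded closed set $A$ such that $A+A$ is open.

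*Keywords:* Nonconvex separation; Bishop–Phelps theorem; Common normal; Point of continuity property; Radon–Nikodým property

## 1. Introduction

The separation theorems of variational analysis differ from the Hahn–Banach theorem by an error term. This is the case for the extremal principle of Mordukhovich and Shao [16], for the unified results of Li, Ng and Zheng [15], and for recent refinements such as [7]. Given closed sets $A_1,\dots,A_m$, a typical conclusion reads

$$x^*\in\bigcap_{i=1}^m\big(N(a_i,A_i)+\epsilon\overline B_{X^*}\big),\qquad \|x^*\|=1,\quad a_i\in A_i. \tag{1}$$

For a single set, the nonconvex Bishop–Phelps theorem [15, Theorem 3.10(ii)] gives a dense set of true normals in the barrier cone. For several sets, $\epsilon$ is removed in [15, Section 4] only under compactness assumptions (see also [20]). We ask which Banach spaces allow $\epsilon=0$ in (1) for arbitrary bounded closed sets.

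Spaces with the Radon–Nikodým property do, because the strongly exposing functionals of each set are residual [18]. The space $c_0$ does not, even for convex bodies, by an example of Edelstein and Thompson [10]. Borwein, Jiménez-Sevilla and Moreno [3] showed that such pairs of unit balls do not exist under the convex point of continuity property. To treat nonconvex sets, we consider the problem

$$\min\Big\{\psi\Big(\sum_i a_i\Big):\ a_i\in A_i\Big\}. \tag{SP}$$

If $\psi$ is smooth, a solution yields a normal common to all the $A_i$. The difficulty is that $\sum_iA_i$ need not be closed, while a variational principle applied on $\prod_iA_i$ perturbs each variable separately and so produces the error in (1).

In Section 3 we show that (SP) is solvable after a small perturbation with compact derivative exactly when the space has the point of continuity property. We deduce error-free Bishop–Phelps, projection and separation theorems, with no Asplund assumption. In Section 4 we show that the error is unavoidable in large classes of spaces, and we settle the question for Fréchet and limiting normals in Lebesgue–Bochner spaces.

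The positive results are global: unlike those of [15], they do not place the points $a_i$ near prescribed points. We also do not characterize all Banach spaces in which common Fréchet normals exist (see Remark 4.7).

## 2. Preliminaries

All Banach spaces are real and nonzero. We write $B(x,r)$ for an open ball, and $B_X$, $\overline B_X$, $S_X$ for the open unit ball, closed unit ball and unit sphere. The barrier cone $\operatorname{barr}(A)$ consists of the functionals bounded above on $A$. We write $L_p(Y)$ for the Bochner space $L_p([0,1];Y)$. Standard facts from Banach space theory can be found in [9,11].

For $a\in A$, the Fréchet normal cone is

$$N_F(a,A)=\{x^*\in X^*:\ \langle x^*,x-a\rangle\le o(\|x-a\|)\ \text{ for } x\in A\}.$$

If a Fréchet differentiable $\psi$ has a local minimum on $A$ at $a$, then $-\psi'(a)\in N_F(a,A)$. For the negative results we use much larger cones:

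$$N_r(a,A)=\{x^*:\ \langle x^*,v\rangle\le0\ \text{ whenever } [a,a+v]\subseteq A\},$$

$$N_0(a,A)=\bigcap_{\rho>0}\ \overline{\bigcup_{x\in A\cap B(a,\rho)}N_r(x,A)}^{\,w^*}.$$

The cone $N_0$ contains the Fréchet normals, the viscosity normals for every bornology, and their weak\* limits. Thus it covers the cases (C2)–(C5) of [15]. It need not contain the Clarke cone. A *common normal* of a family $(A_i)$ is a functional that is normal to each $A_i$ at some point $a_i\in A_i$.

The space $X$ has the *point of continuity property* (PCP) if every nonempty bounded set has nonempty relatively weakly open subsets of arbitrarily small diameter. It has the *complete continuity property* (CCP) if every bounded operator from $L_1[0,1]$ into $X$ maps weakly compact sets to norm compact sets. The Radon–Nikodým property (RNP) implies the PCP, but not conversely [6].

**Definition 2.1.** Let $\mathcal C(X)$ denote the class of continuously Fréchet differentiable functions $\psi:X\to\mathbb R$ whose derivative maps bounded sets to relatively norm compact sets.

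For $\psi\in\mathcal C(X)$ and $R>0$, put $q(x)=\sup_{\|u\|\le R}|\langle\psi'(u),x\rangle|$. Then

$$|\psi(x)-\psi(y)|\le q(x-y)\qquad(\|x\|,\|y\|\le R). \tag{2}$$

By compactness, every bounded sequence has a $q$-Cauchy subsequence, and $q$ tends to zero along bounded weakly null nets. In particular, $\psi$ is weakly continuous on bounded sets.

The next lemma produces closed sets that nearly fill an open set. It is in the spirit of a construction of Huff and Morris [13].

**Lemma 2.2.** *Let $V\subseteq X$ be bounded and open, let $Y$ be a separable closed subspace of $X$, and let $\delta>0$. There is a closed set $A\subseteq V$ such that, for all $x\in X$ and $\eta>0$, the set*

$$\{y\in Y:\ B(x+y,\eta)\subseteq V,\ x+y\notin A\}$$

*is covered by finitely many balls of radius $\delta$.*

**Proof.** By the Bartle–Graves theorem, the quotient map $X\to X/Y$ has a continuous right inverse $s$. Then $\pi(x)=x-s(x+Y)$ maps $X$ continuously into $Y$, and $\pi(x+y)=\pi(x)+y$ for $y\in Y$. Take a dense sequence $(y_k)$ in $Y$ and put

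$$G_n=\{x:\ \|\pi(x)-y_k\|\ge\delta\ \text{ for } k\le n\},\qquad V_n=\{x:\ d(x,X\setminus V)\ge1/n\}.$$

Let $A=\bigcup_n(G_n\cap V_n)$. The sets $G_n$ are closed and decrease to the empty set. Hence this union of closed sets is locally finite, and $A$ is closed.

Fix $n\ge1/\eta$. If $B(x+y,\eta)\subseteq V$ and $x+y\notin A$, then $x+y\notin G_n$. This means that $y\in B(y_k-\pi(x),\delta)$ for some $k\le n$. □

## 3. Error-free results in Banach spaces

### 3.1. Minimization on sums of closed sets

We call a function *cylindrical* if it is constant on the cosets of some closed subspace of finite codimension.

**Lemma 3.1.** *Let $X$ have the PCP, let $S\subseteq X$ be nonempty and bounded, let $h:S\to\mathbb R$ be bounded below, and let $\epsilon>0$. For a Lipschitz function $\theta$ on $X$ put*

$$e(x,\theta)=h(x)+\theta(x)-\inf_S(h+\theta),\qquad \omega(\theta)=\inf_{\eta>0}\operatorname{diam}\{x\in S:\ e(x,\theta)<\eta\}.$$

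*Then there is a convex $\theta\in\mathcal C(X)$ with $\operatorname{Lip}\theta\le\epsilon$ and $\omega(\theta)=0$.*

**Proof.** Let $\Theta$ be the set of convex cylindrical functions with Lipschitz constant less than $\epsilon$. We first claim that $\inf_\Theta\omega=0$. Suppose instead that $\omega>\delta>0$ on $\Theta$, and consider the nonempty bounded set

$$\Omega=\Big\{x+v:\ x\in S,\ \ \|v\|+\frac{e(x,\theta)}{\epsilon-\operatorname{Lip}\theta}<\frac\delta4\ \text{ for some }\theta\in\Theta\Big\}.$$

Take $x,v,\theta$ as in this definition and a closed subspace $Z$ of finite codimension. Choose $\kappa$ and $\tau$ with

$$0<\kappa<\epsilon-\operatorname{Lip}\theta,\qquad e(x,\theta)/\kappa<\tau<\delta/4-\|v\|.$$

The function $\tilde\theta=\theta+\kappa\,d(\cdot-x,Z)$ belongs to $\Theta$. Since $\inf_S(h+\tilde\theta)\le h(x)+\theta(x)$, we have

$$e(y,\tilde\theta)\ge\kappa\,d(y-x,Z)-e(x,\theta)\qquad(y\in S).$$

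Consequently every $y\in S$ with $e(y,\tilde\theta)$ small enough satisfies

$$d(y-x,Z)<\tau\quad\text{and}\quad\|v\|+\tau+\frac{e(y,\tilde\theta)}{\epsilon-\operatorname{Lip}\tilde\theta}<\frac\delta4. \tag{3}$$

As $\omega(\tilde\theta)>\delta$, there are two such points with $\|y_1-y_2\|>\delta$. Choose $w_j$ with $\|w_j\|<\tau$ and $y_j+w_j-x\in Z$. By (3), the points $y_j+w_j+v$ lie in $\Omega\cap(x+v+Z)$, and their distance exceeds $\delta/2$.

Every weak neighborhood of $x+v$ contains a set of the form $x+v+Z$. Thus all nonempty relatively weakly open subsets of $\Omega$ have diameter greater than $\delta/2$. This contradicts the PCP and proves the claim.

If $|\theta-\tilde\theta|\le s$ on $S$, then $e(\cdot,\theta)\le e(\cdot,\tilde\theta)+2s$. Hence $\omega$ is upper semicontinuous for uniform convergence on $S$. By finite-dimensional mollification, each member of $\Theta$ is a uniform limit of $C^\infty$ members of $\Theta$. So the claim also holds with smooth functions.

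We now choose smooth convex cylindrical functions $\theta_k$ with $\theta_k(0)=0$, and numbers $s_k>0$, by induction. Applying the claim to $h+\theta_1+\dots+\theta_{k-1}$ with a sufficiently small Lipschitz bound, we obtain $\theta_k$ such that

$$\operatorname{Lip}\theta_k\le2^{-k}\epsilon,\qquad \sup_S|\theta_k|\le2^{-k}s_j\ \ (j<k),\qquad \omega(\theta_1+\dots+\theta_k)<1/k.$$

Then we take $s_k$ so that $\omega<1/k$ for every Lipschitz function within $s_k$ of $\theta_1+\dots+\theta_k$ on $S$.

The function $\theta=\sum_k\theta_k$ is convex and of class $C^1$, with $\operatorname{Lip}\theta\le\epsilon$ and $\omega(\theta)=0$. Each $\theta_k'(X)$ is a finite-dimensional subset of $2^{-k}\epsilon\overline B_{X^*}$, so $\theta'(X)$ is relatively compact. □

**Theorem 3.2.** *For a Banach space $X$ the following statements are equivalent:*

(i) *$X$ has the PCP.*

(ii) *Let $A_1,A_2,\dots$ be nonempty closed subsets of $X$ with $\sum_i\sup_{a\in A_i}\|a\|<\infty$. For every $\varphi\in\mathcal C(X)$ and $\epsilon>0$, there is a convex $\theta\in\mathcal C(X)$ with $\operatorname{Lip}\theta\le\epsilon$ such that (SP) has a solution for $\psi=\varphi+\theta$.*

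(iii) *For every nonempty bounded closed $A\subseteq X$, some $\psi\in\mathcal C(X)$ attains its minimum on $A$ at a point where $\psi'\ne0$.*

*Moreover, every solution $(a_i)$ in* (ii) *satisfies*

$$-\psi'\Big(\sum_ja_j\Big)\in\bigcap_iN_F(a_i,A_i). \tag{4}$$

Finite families are included by taking the remaining sets to be $\{0\}$.

**Proof.** (i) ⇒ (ii). Apply Lemma 3.1 to $S=\{\sum_ia_i:\ a_i\in A_i\}$ and $h=\varphi|_S$. Let $\psi=\varphi+\theta$, and let $q$ be as in (2) for a ball containing $S$.

Take a minimizing sequence $z_n=\sum_ia_{i,n}$. After passing to a diagonal subsequence, $(a_{i,n})_n$ is $q$-Cauchy for each $i$. Fix $i$ and exchange one summand:

$$z_{n,k}=z_n-a_{i,n}+a_{i,k}\in S.$$

By (2), $\psi(z_{n,k})\to\inf_S\psi$ as $n,k\to\infty$. Since $\omega(\theta)=0$, it follows that

$$\|a_{i,k}-a_{i,n}\|=\|z_{n,k}-z_n\|\to0.$$

Hence $a_{i,n}\to a_i\in A_i$. By dominated convergence $z_n\to\sum_ia_i$, so $(a_i)$ solves (SP). Varying one summand at a time gives (4).

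(ii) ⇒ (iii). Take $\varphi\in S_{X^*}$ and $\epsilon=1/2$.

(iii) ⇒ (i). Suppose that the PCP fails. Then, for some $\delta>0$, there is a nonempty bounded set $C$ such that each $c\in C$ lies in the weak closure of $\{x\in C:\|x-c\|>2\delta\}$. By Kaplansky's theorem, countably many points suffice for each $c$. Iterating this choice, we may assume that $C$ is countable. Every closed ball of radius $\delta$ meets $C$ in a set that is closed and nowhere dense for the weak topology of $C$.

Apply Lemma 2.2 with $V=C+B_X$ and $Y=\overline{\operatorname{span}}\,C$. For $v\in B_X$, the set $\{c\in C:\ c+v\notin A\}$ is covered by finitely many balls of radius $\delta$, so its complement is weakly dense in $C$. Thus the closed set $A$ is weakly dense in $V$.

If $\psi\in\mathcal C(X)$ attains its minimum on $A$ at $a$, then by weak continuity $a$ minimizes $\psi$ on the open set $V$. Hence $\psi'(a)=0$, and (iii) fails. □

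**Remark 3.3.** Minimization principles on a single closed set with the PCP, using Lipschitz and weakly continuous perturbations, are due to Ghoussoub and Maurey [12]; see also [8]. Lemma 3.1 is a smooth convex principle of this kind, and its last step follows the usual iterative scheme [4,18]. For convex bodies, points of continuity were used to obtain common support functionals in [3]. In Theorem 3.2 the feasible set $\sum_iA_i$ need be neither closed nor convex.

### 3.2. A simultaneous Bishop–Phelps theorem

**Theorem 3.4.** *Let $X$ have the PCP. Then the following assertions hold:*

(i) *The common Fréchet normals of countably many nonempty bounded closed sets are dense in $X^*$.*

(ii) *The common Fréchet normals of nonempty closed sets $A_1,\dots,A_m$ are dense in $\bigcap_i\operatorname{int}\operatorname{barr}(A_i)$.*

**Proof.** (i) Positive dilations do not change the normals of a set. We may therefore assume the summability condition of Theorem 3.2. Given $x^*$ and $\epsilon$, take $\varphi=-x^*$. By (4), some functional $x^*-\theta'(z)$ is a common normal, and $\|\theta'(z)\|\le\epsilon$.

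(ii) Let $x^*\in\bigcap_i\operatorname{int}\operatorname{barr}(A_i)$, and put

$$\sigma_i=\sup_{A_i}x^*,\qquad A_i'=\{a\in A_i:\ \langle x^*,a\rangle\ge\sigma_i-1\}.$$

For each $u^*\in X^*$, some $x^*+tu^*$ with $t>0$ is bounded above on $A_i$. So $u^*$ is bounded above on $A_i'$, and $A_i'$ is bounded.

Apply Theorem 3.2 to the sets $A_i'$, with $\varphi=-x^*$ and $\epsilon\max_i\operatorname{diam}A_i'<1$. Minimality in the $i$th variable gives

$$\langle x^*,a_i\rangle\ge\sigma_i-\epsilon\operatorname{diam}A_i'>\sigma_i-1.$$

Hence $A_i$ and $A_i'$ coincide near $a_i$, and (4) completes the proof. □

The normals obtained are gradients of $C^1$ functions, so they are normals in each of the senses (C1)–(C5) of [15]. Taking one of the sets to be a ball gives an exact counterpart of [15, Corollary 3.1]. For nearest points of bounded sets under the RNP, see [2].

**Corollary 3.5.** *Let $X$ have the PCP, let $A\subseteq X$ be nonempty, bounded and closed, and let $r>0$. For a dense set of $x^*\in X^*$ there are $a\in A$ and $w\in X$ such that*

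$$\|w-a\|=d(w,A)=r,\qquad x^*\in N_F(a,A),\qquad\langle x^*,w-a\rangle=r\|x^*\|.$$

**Proof.** Given $x_0^*\neq0$ and $0<\epsilon<\|x_0^*\|$, apply Theorem 3.2 to $A$ and $r\overline B_X$ with $\varphi=-x_0^*$. Let $w=a+u$ be the minimizer and put $x^*=-\psi'(w)$. Then $\|x^*-x_0^*\|\le\epsilon$, so $x^*\ne0$ and $w$ is not interior to $A+r\overline B_X$. Therefore $d(w,A)\ge r\ge\|u\|$. The other two relations follow from (4). □

### 3.3. Separation results

The next theorem has the conclusion of [15, Theorem 3.6] without the error term and without the localization.

**Theorem 3.6.** *Let $X$ have the PCP and let $A_1,\dots,A_m$, $m\geq 2$, be nonempty closed subsets of $X$. Suppose that there are $c>0$ and a continuous linear map $Q$ from $X$ into a finite-dimensional Euclidean space such that*

$$\sum_{i=2}^m|Q(x_i-x_1)|^2\ge c\Big(1+\sum_{i=1}^m\|x_i\|^2\Big)\qquad\text{whenever } x_i\in A_i. \tag{5}$$

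*Then there are $a_i\in A_i$ and $x_i^*\in N_F(a_i,A_i)$ such that*

$$\sum_ix_i^*=0,\qquad\sum_i\|x_i^*\|=1,\qquad\sum_i\langle x_i^*,a_i\rangle<0.$$

**Proof.** Give $X^{m-1}$ the $\ell_1$-norm. It has the PCP, as one sees by treating one coordinate at a time. Write

$$F(x)=(x_2-x_1,\dots,x_m-x_1)=\sum_{i=1}^mT_ix_i.$$

Here each $T_i:X\to X^{m-1}$ is an isomorphic embedding and $\sum_iT_i=0$. The function $\varphi(y)=\sum_j|Qy_j|^2$ belongs to $\mathcal C(X^{m-1})$.

Fix $\bar x\in\prod_iA_i$. Choose $R>\max_i\|\bar x_i\|$ with $cR^2>\varphi(F(\bar x))+1$, and then $\epsilon>0$ with $4mR\epsilon<\min\{1,c\}$. Apply Theorem 3.2 to the closed sets $T_i(A_i\cap R\overline B_X)$, whose sum lies in the ball of radius $2mR$. We obtain $\psi=\varphi+\theta$ and a minimizer $F(a)$. Then

$$\varphi(F(a))\le\varphi(F(\bar x))+4mR\epsilon<cR^2,$$

so $\|a_i\|<R$ by (5). Consequently $x_i^*=-T_i^*\psi'(F(a))$ belongs to $N_F(a_i,A_i)$, and $\sum_ix_i^*=0$. Finally,

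$$\sum_i\langle x_i^*,a_i\rangle=-\langle\psi'(F(a)),F(a)\rangle\le-2\varphi(F(a))+2mR\epsilon<0.$$

In particular the $x_i^*$ are not all zero, and we may normalize them. □

**Remark 3.7.** For bounded sets, (5) holds for some $Q$ and $c$ exactly when their weak\* closures in $X^{**}$ have no common point. In finite dimensions, it holds exactly when the sets have no common point and their horizon cones have no common nonzero vector. Both facts follow by compactness. For $m=2$ the conclusion gives a unit functional

$$x^*\in N_F(a_1,A_1)\cap\big(-N_F(a_2,A_2)\big),\qquad\langle x^*,a_2-a_1\rangle>0.$$

This is an infinite-dimensional form of the nonconvex Dieudonné theorem [15, Theorem 4.9], with strict positivity in place of the equality $\langle x^*,a_2-a_1\rangle=\|a_2-a_1\|$.

## 4. Converse results

### 4.1. Open sums

The results [15, Corollary 3.2 and Lemma 4.4] start from a boundary point of $\sum_iA_i$ that belongs to this sum. Under the PCP, Theorem 3.2 provides such points for bounded sets. Without the CCP there may be none.

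**Theorem 4.1.** *Suppose that $X$ fails the CCP. Then there are an equivalent norm, with open unit ball $V$, and a closed set $A\subseteq V$ such that $A+A=2V$. In this norm, no point at distance at least $1$ from $A$ has a nearest point in $A$.*

**Proof.** Let $T:L_1[0,1]\to X$ witness the failure of the CCP. For a bounded set $M\subseteq X$, let $\chi(M)$ be the infimum of the numbers $r$ such that finitely many balls of radius $r$ cover $M$. Put

$$\nu(f)=\chi(\{Tu:\ |u|\le|f|\}).$$

By the Riesz decomposition property, $\nu$ is a seminorm, and $\nu(f)\le\|T\|\|f\|_1$. We have $\nu(1)>0$. Otherwise $T$ would map uniformly bounded sets, and hence uniformly integrable sets, to relatively compact sets.

Put $\delta=\nu(1)/4$. The Hahn–Banach theorem gives $g\in L_\infty$ with $\int g=4\delta$ and $\int gf\le\nu(f)$ for all $f$. The set $E=\{g\ge3\delta\}$ has positive measure. Let $P$ be the set of probability densities supported in $E$. Then $\nu\ge3\delta$ on $P$.

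The set $D=T(P)$ is bounded and convex. For $f\in P$ let

$$W_f=\Big\{Tu:\ |u|\le f,\ \int u=0\Big\},$$

so that $Tf\pm W_f\subseteq D$. If $|u|\le f$, then $\frac12T(u-(\int u)f)\in W_f$. Hence $\{Tu:|u|\le f\}\subseteq2W_f+[-Tf,Tf]$, and $\chi(W_f)\ge3\delta/2$.

The set $V=D-D+B_X$ is bounded, open, convex and symmetric. Take $A$ from Lemma 2.2, with $Y=\overline{T(L_1)}$. Let $x=Tf-d+v\in V$, where $f\in P$, $d\in D$ and $\|v\|<1$. For $w\in W_f$, both balls $B(x\pm w,1-\|v\|)$ lie in $V$. Since $\chi(W_f)>\delta$, some $w\in W_f$ has both $x+w$ and $x-w$ in $A$. This proves $A+A=2V$.

For $r\ge1$ we obtain

$$A+r\overline V\subseteq(1+r)V=A+A+(r-1)V\subseteq A+rV.$$

So a point within $r$ of some element of $A$ has distance less than $r$ from $A$. □

**Remark 4.2.** The use of such operators $T$ to produce symmetric splittings goes back to Bourgain [5].

The CCP cannot be replaced by the PCP in Theorem 4.1. Kadets and Werner [14] constructed a subspace of $L_1$ whose unit ball is precompact in measure and which has the Daugavet property, and so fails the PCP. Let $A_1,A_2$ be nonempty bounded closed subsets of it, and let $C=\overline{A_1+A_2}$. Ekeland's principle gives $z\in C$ with

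$$\|y\|\le\|z\|+\tfrac12\|y-z\|\qquad(y\in C).$$

Such a point $z$ is not interior to $C$. Write $z=\lim(a_n+b_n)$ with $a_n\in A_1$, $b_n\in A_2$ and $(a_n)$ Cauchy in measure. For $w=a_k-a_n$ we have $\|z+w\|=\|z\|+\|w\|+o(1)$ as $k,n\to\infty$. Taking $y=a_k+b_n$ gives $\|w\|\to0$. Hence $z\in A_1+A_2$, and this sum is not open.

### 4.2. Sets without common normals

We construct one set whose normals all lie in a countable union of annihilators, and a second set whose normals avoid that union. The second set uses polygonal lines without an endpoint, a device familiar from counterexamples to Rolle's theorem [1].

**Lemma 4.3.** *Let $\mathcal Z$ be a nonempty countable family of infinite-dimensional closed subspaces of $X$, and let $X_0\ne\{0\}$ be a separable subspace of $X$. There is a nonempty bounded closed set $B$ such that*

$$N_0(b,B)\cap Z^\perp\subseteq X_0^\perp\qquad(b\in B,\ Z\in\mathcal Z).$$

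**Proof.** Let $(Z_i,e_i)_{i\ge1}$ run through all pairs formed by a member of $\mathcal Z$ and an element of a countable dense subset of $S_{X_0}$. Mazur's construction gives unit vectors $u_{i,n}\in Z_i$ which form a basic sequence in some enumeration of $\mathbb N^2$. For $n\ge1$ and $0\le s<1$ put

$$\alpha_i(n+s)=(1-s)u_{i,n}+su_{i,n+1},\qquad\beta(n+s)=\frac{1-s}n+\frac s{n+1}.$$

Let $B$ be the range of the bounded continuous map

$$\Phi(t)=\sum_i2^{-i}\big(\alpha_i(t_i)-\beta(t_i)e_i\big),\qquad t\in[1,\infty)^{\mathbb N}.$$

Suppose that a sequence $\Phi(t^k)$ converges. The vectors $\sum_i2^{-i}\beta(t_i^k)e_i$ lie in a compact set, and hence so do the vectors $\sum_i2^{-i}\alpha_i(t_i^k)$. The coefficient sequences of the latter therefore form a relatively compact subset of $c_0(\mathbb N^2)$. One of the coefficients at $(i,\lfloor t_i^k\rfloor)$ and $(i,\lfloor t_i^k\rfloor+1)$ is at least $2^{-i-1}$. It follows that $(t_i^k)_k$ is bounded for each $i$.

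A diagonal argument now shows that $B$ is closed. Also, given $b\in B$ and $i$, there is $N$ such that $t_i<N$ whenever $\Phi(t)$ is close enough to $b$.

If $n=\lfloor t_i\rfloor$, a small increase of $t_i$ moves $\Phi(t)$ along a segment of $B$ with direction

$$v_{i,n}=u_{i,n+1}-u_{i,n}+\frac{e_i}{n(n+1)}.$$

Thus $N_0(b,B)$ lies in the weak\* closed set $\bigcup_{n<N}\{x^*:\langle x^*,v_{i,n}\rangle\le0\}$. If $x^*\in N_0(b,B)$ annihilates $Z\in\mathcal Z$, we obtain $\langle x^*,e_i\rangle\le0$ for all $i$ with $Z_i=Z$. These $e_i$ are dense in $S_{X_0}$, so $x^*\in X_0^\perp$. □

The first set is built from a martingale with Gaussian steps.

**Lemma 4.4.** *Suppose that $Y$ fails the RNP, let $1\le p<\infty$, and let $(\gamma_k)$ be independent standard normal variables. There are nonzero bounded continuous maps $d_k:\mathbb R^{k-1}\to Y$ such that*

$$M_n=\sum_{k=1}^nd_k(\gamma_1,\dots,\gamma_{k-1})\gamma_k$$

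*is bounded but not Cauchy in the $L_p$-norm.*

**Proof.** There is a uniformly bounded $Y$-valued martingale $(f_n)$, adapted to finite $\sigma$-algebras, which does not converge in $L_1$ [9, Chapter V]. After passing to a subsequence and rescaling, we may assume that $f_0=0$ and $\|f_{n+1}-f_n\|_1\ge1$.

Let $W$ be a Brownian motion and put $\Delta_n=W_{n+1}-W_n$. By cutting the real line into intervals of suitable Gaussian measure, we can realize the martingale so that $f_{n+1}-f_n$ is a finite sum of terms

$$1_E(\Delta_0,\dots,\Delta_{n-1})\,\phi(\Delta_n),$$

where $E$ is a Borel set and $\phi$ is a step function with Gaussian mean zero.

Up to an arbitrarily small error in $L_p$, each $\phi$ can be replaced by a smooth function with mean zero, finite-dimensional range and compactly supported derivative. For such a function put $u(t,x)=\mathbb E\phi(x+W_{1-t})$. Itô's formula gives

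$$\phi(W_1)=\int_0^1\partial_xu(t,W_t)\,dW_t.$$

The integrand is bounded and continuous. By the Burkholder–Davis–Gundy inequality [17, Chapter IV], the left Riemann sums of this integral converge in $L_p$.

Hence there is a finite partition of $[n,n+1]$ for which $f_{n+1}-f_n$ is within $2^{-n-1}$ in $L_p$ of a sum of the corresponding increments of $W$, each multiplied by a bounded Borel function of earlier increments. List the normalized increments of all these partitions in order as $\gamma_1,\gamma_2,\dots$. We obtain a martingale $(M_n)$ of the required form, with bounded Borel maps $d_k$ of finite-dimensional range.

At the indices corresponding to integer times, this martingale is within $1$ of $(f_n)$ and its consecutive differences have norm at least $1/2$. Since $\|M_n\|_p$ is nondecreasing, $(M_n)$ is bounded and not Cauchy.

Finally, replace each $d_k$ by a nonzero bounded continuous map within $2^{-k}$ of it in the Gaussian $L_p$-norm. This changes $(M_n)$ by a convergent sequence. □

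**Theorem 4.5.** *Suppose that $X$ contains an isomorphic copy of $L_p(Y)$, where $1\le p<\infty$ and $Y$ fails the RNP. For every separable subspace $X_0\neq\{0\}$ of $X$ there are nonempty bounded closed sets $A,B\subseteq X$ such that*

$$N_0(a,A)\cap N_0(b,B)\subseteq X_0^\perp\qquad(a\in A,\ b\in B).$$

*If $X$ is separable, the sets can therefore be chosen with no nonzero common $N_0$-normal.*

**Proof.** We use the probability space $\mathbb R^{\mathbb N\times\mathbb N}$ with the standard Gaussian product measure, which is isomorphic to $[0,1]$. Let $H_k$ be the closed span in $L_2$ of the coordinates in the $k$th row. Let $\mathbb E_k$ be the conditional expectation given the first $k$ rows. Any choice of $g_k\in S_{H_k}$ gives a sequence of independent standard normal variables.

Take $d_k$ and $M_n$ from Lemma 4.4. On $P_k=S_{H_1}\times\dots\times S_{H_{k-1}}$, which is a single point when $k=1$, define

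$$D_k(g_1,\dots,g_{k-1})=d_k(g_1,\dots,g_{k-1})\in L_p(Y).$$

This map is continuous and never zero. Since $P_k$ is a separable metric space, it has a countable locally finite cover by nonempty closed sets $O_{k,j}$ with $\operatorname{diam}D_k(O_{k,j})\le2^{-k}$. Choose $D_{k,j}\in D_k(O_{k,j})$. With $c=\|\gamma_1\|_p$, independence gives

$$\|D_{k,j}\,g\|_p=c\,\|D_{k,j}\|_p\,\|g\|_2\qquad(g\in H_k). \tag{6}$$

In particular, $Z_{k,j}=D_{k,j}H_k$ is an infinite-dimensional closed subspace.

Let $A$ consist of all vectors

$$x=\sum_{k=1}^nD_{k,j_k}\,g_k, \tag{7}$$

where $n\ge1$, $g_k\in S_{H_k}$ for $k<n$, $g_n\in\overline B_{H_n}$, and $(g_1,\dots,g_{k-1})\in O_{k,j_k}$ for all $k\le n$. Such an $x$ is within $c$ of a random vector distributed as a convex combination of $M_{n-1}$ and $M_n$, where $M_0=0$. So $A$ is bounded. Similarly,

$$\|\mathbb E_mx-\mathbb E_lx\|_p\ge\|M_m-M_l\|_p-c\,2^{-l}\qquad(l<m<n). \tag{8}$$

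Consider a convergent sequence in $A$, with arbitrary representations (7). We claim that, along a subsequence, $n$ and $j_1,\dots,j_n$ are constant and $g_1,\dots,g_n$ converge.

If $n$ were unbounded, the limit $x$ would satisfy (8) for all $l<m$. This is impossible, because $\mathbb E_mx\to x$ while $(M_m)$ is not Cauchy. So we may take $n$ constant. Suppose that $g_1,\dots,g_{k-1}$ already converge. By local finiteness, $j_k$ is constant along a subsequence. The terms $D_{k,j_k}g_k$ are the images of our sequence under $\mathbb E_k-\mathbb E_{k-1}$, so they converge. By (6), $g_k$ converges. The claim follows by induction.

The claim shows that $A$ is closed. It also shows that each $a\in A$ has a neighborhood in which only finitely many pairs $(n,j_n)$ occur in the representations (7).

Every $x\in A$ has a representation with $\|g_n\|_2<1$: if $\|g_n\|_2=1$, append a term with $g_{n+1}=0$. Thus $A$ contains a neighborhood of $x$ in $x+Z_{n,j_n}$, and $N_r(x,A)\subseteq Z_{n,j_n}^\perp$. Finite unions of annihilators are weak\* closed, so

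$$N_0(a,A)\subseteq\bigcup_{k,j}Z_{k,j}^\perp\qquad(a\in A).$$

This remains true when $A$ is regarded as a subset of $X$. Now apply Lemma 4.3 to the family $\{Z_{k,j}\}$. □

**Corollary 4.6.** *Let $Y$ be a Banach space and let $1<p<\infty$. The following statements are equivalent:*

(i) *$Y$ has the RNP.*

(ii) *Every countable family of nonempty bounded closed subsets of $L_p(Y)$ has a dense set of common Fréchet normals.*

(iii) *Any two nonempty bounded closed subsets of $L_p(Y)$ have a dense set of common $N_0$-normals.*

*If $Y$ is separable, it suffices in* (iii) *to require one nonzero common normal.*

**Proof.** If $Y$ has the RNP, so does $L_p(Y)$ [19], and Theorem 3.4 gives (ii). Clearly (ii) implies (iii). If $Y$ fails the RNP, Theorem 4.5 contradicts (iii), and also its weaker form when $Y$ is separable. □

**Remark 4.7.** The space $L_1[0,1]$ fails the RNP and is isometric to $L_1(L_1)$. Hence Theorem 4.5 applies to every space containing it, including $C[0,1]$ and $L_\infty[0,1]$.

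In $L_1[0,1]$ and $C[0,1]$, each of the sets $A$ and $B$ has a dense set of Hadamard viscosity normals by [15, Theorem 3.10]. So (1) holds for these normals with every $\epsilon>0$, but not with $\epsilon=0$. Likewise, $A$ and $w-B$ have no nonzero opposite $N_0$-normals, however far apart the translation $w$ places them.

Two questions remain open. We do not know an intrinsic description of all spaces satisfying the conclusion of Theorem 3.4(i). Nor do we know whether any two nonempty bounded closed subsets of $L_1[0,1]$ have a nonzero common Clarke normal.

## References

[1] D. Azagra, M. Jiménez-Sevilla, The failure of Rolle's theorem in infinite-dimensional Banach spaces, J. Funct. Anal. 182 (2001) 207–226.

[2] J.M. Borwein, S. Fitzpatrick, Existence of nearest points in Banach spaces, Canad. J. Math. 41 (1989) 702–720.

[3] J.M. Borwein, M. Jiménez-Sevilla, J.P. Moreno, Antiproximinal norms in Banach spaces, J. Approx. Theory 114 (2002) 57–69.

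[4] J.M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987) 517–527.

[5] J. Bourgain, Dunford–Pettis operators on $L^1$ and the Radon–Nikodym property, Israel J. Math. 37 (1980) 34–47.

[6] J. Bourgain, H.P. Rosenthal, Geometrical implications of certain finite dimensional decompositions, Bull. Soc. Math. Belg. 32 (1980) 57–82.

[7] N.D. Cuong, A.Y. Kruger, Generalized separation of collections of sets, arXiv:2412.05336.

[8] R. Deville, N. Ghoussoub, Perturbed minimization principles and applications, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, Amsterdam, 2001, pp. 393–435.

[9] J. Diestel, J.J. Uhl, Vector Measures, Amer. Math. Soc., Providence, RI, 1977.

[10] M. Edelstein, A.C. Thompson, Some results on nearest points and support properties of convex sets in $c_0$, Pacific J. Math. 40 (1972) 553–560.

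[11] M. Fabian, P. Habala, P. Hájek, V. Montesinos, V. Zizler, Banach Space Theory, Springer, New York, 2011.

[12] N. Ghoussoub, B. Maurey, $H_\delta$-embeddings in Hilbert space and optimization on $G_\delta$-sets, Mem. Amer. Math. Soc. 62 (349) (1986).

[13] R.E. Huff, P.D. Morris, Geometric characterizations of the Radon–Nikodým property in Banach spaces, Studia Math. 56 (1976) 157–164.

[14] V. Kadets, D. Werner, A Banach space with the Schur and the Daugavet property, Proc. Amer. Math. Soc. 132 (2004) 1765–1773.

[15] G. Li, K.F. Ng, X.Y. Zheng, Unified approach to some geometric results in variational analysis, J. Funct. Anal. 248 (2007) 317–343.

[16] B.S. Mordukhovich, Y. Shao, Extremal characterizations of Asplund spaces, Proc. Amer. Math. Soc. 124 (1996) 197–205.

[17] D. Revuz, M. Yor, Continuous Martingales and Brownian Motion, third ed., Springer, Berlin, 1999.

[18] C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171–176.

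[19] B. Turett, J.J. Uhl, $L_p(\mu,X)$ $(1<p<\infty)$ has the Radon–Nikodým property if $X$ does by martingales, Proc. Amer. Math. Soc. 61 (1976) 347–350.

[20] X.Y. Zheng, Z. Yang, J. Zou, Exact separation theorem for closed sets in Asplund spaces, Optimization 66 (2017) 1065–1077.
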